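# Communication Trade-offs between Cache Levels for Sparse Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Once its sparsity structure is fixed, a sparse matrix product (SpGEMM) has an optimal communication cost for each cache size. We ask whether one schedule can approach these optima at several levels of a memory hierarchy at once. For schedules that reorder the classical scalar products and move one word at a time, we show that this is impossible in general, and we determine the worst-case loss. If the largest cache holds $M$ words, every product has a schedule within $O(M^{1/6})$ of optimal at all levels, while some sparse-times-dense products lose $\Omega(M^{1/6}/\lg M)$ at one of two suitably chosen levels. For any given cache sizes, we characterize up to logarithmic factors which combinations of per-level losses can be guaranteed.

If no matrix entry takes part in more than $d$ flops, the worst-case loss over hierarchies with a fixed number $L$ of cache levels is $\Theta(d^{(L-1)/(2L-1)})$. Finally, every schedule is within $O(\sqrt M)$ of optimal at every cache size $M$, and no cache-oblivious algorithm in this model can guarantee $O(M^{1/2-\epsilon})$.

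## 1 Introduction

Sparse matrix products are a basic step in graph analysis, multigrid solvers and machine learning. Their running time is usually governed by data movement, and on real hardware data moves across several boundaries: between registers and cache, between successive caches, and between cache and main memory. A single order of operations has to serve all of them.

For *dense* matrices this causes little difficulty, since recursive blocking is within a constant factor of optimal for all cache sizes simultaneously [5]. The same is true of SpGEMM if the benchmark is the cost of the *worst* input of a given size [6].

A particular sparse input may be far cheaper than the worst one. Dinh, Goyal, Kimmerer, Demmel and Zhang [4] therefore study the optimal cost of a *given* product, and propose lower bounds on it as targets for implementations. Their bounds treat one cache size at a time. Suppose that such bounds were exact. Could the targets for the different levels of one machine all be met by the same schedule?

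We answer this question in the serial model of [4], in which schedules reorder the classical scalar products and each word moved costs one unit. Call the ratio of a schedule's traffic to the optimum for the same product and cache size its *overhead*. Our contributions are the following.

- We prove a lower bound that couples all levels of a hierarchy, for products of a dense matrix with a sufficiently scattered union of dense blocks (Theorem 3.6).
- For cache sizes $M_1<\dots<M_L$, we show that overheads $O(\lambda_1),\dots,O(\lambda_L)$ are achievable on every product if all pairs $a<b$ satisfy
$$\lambda_a\ge\sqrt{M_a}\qquad\text{or}\qquad\lambda_a\lambda_b\ge\sqrt{M_b/M_a}.$$
This condition is also necessary, up to logarithmic factors (Theorem 4.1). It gives the exponent $1/6$ and the impossibility result for cache-oblivious algorithms.
- For products in which each entry is used by at most $d$ flops, we determine the worst-case overhead over hierarchies with $L$ cache levels, up to factors depending only on $L$ (Theorem 4.5). It is of order $d^{1/3}$ for two levels, $d^{2/5}$ for three, and $d^{3/7}$ for four.

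The lower bounds allow unlimited preprocessing. The upper bounds are existence results, built from optimal single-level schedules.

## 2 Background and Motivation

### 2.1 Problem and machine model

We compute $C=A\times B$ over a commutative semiring. The *flops* are
$$\mathcal F=\{(i,j,k):A[i,j]\ne0,\ B[j,k]\ne0\},\qquad F=|\mathcal F|\ge1.$$
Flop $(i,j,k)$ adds $A[i,j]B[j,k]$ to a partial sum of $C[i,k]$, and needs all three words in fast memory. A *schedule* $\pi$ is an ordering of $\mathcal F$. It may depend arbitrarily on the sparsity structure. As in [4], recomputation and Strassen-like algorithms are excluded.

Inputs start in slow memory, and outputs must end there. Moving a word costs $1$, and indices are free. For an integer $M\ge3$, let $Q_\pi(M)$ be the least cost of executing $\pi$ with $M$ words of fast memory. This is nonincreasing in $M$. The optimal cost and the *overhead* of $\pi$ are
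$$Q(M)=\min_\pi Q_\pi(M),\qquad\lambda_\pi(M)=Q_\pi(M)/Q(M).$$

A *hierarchy* is a list of capacities $3\le M_1<\dots<M_L$, where $M_\ell$ is the combined size of the $\ell$ fastest levels. We write $Q_\ell=Q(M_\ell)$. Executing $\pi$ moves at least $Q_\pi(M_\ell)$ words across the $\ell$-th boundary. Conversely, all our upper bounds come from cutting a schedule into runs whose entries fit in fast memory, so LRU replacement attains them, up to constants, at all boundaries at once.

An algorithm is *cache-oblivious* if its schedule does not depend on the capacities. Implied constants are absolute unless stated otherwise, and $\lg$ is the base-2 logarithm.

### 2.2 Prior Work

The closest earlier result is due to Bilardi and Peserico [3]. They exhibit computation graphs for which every schedule is polynomially suboptimal on at least one of two hierarchical machines. Thus conflicts between memory scales are known to exist for general computations. To our knowledge, it has not been determined whether matrix multiplication admits them, or how large they can be.

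For dense products, Smith and van de Geijn [13] analyze tensions between adjacent cache levels. By [5], these affect only constant factors. For sparse products, Pagh and Stöckel [11] give worst-case bounds, and Gleinig, Besta and Hoefler [6] give a worst-case optimal cache-oblivious algorithm. Pagh and Silvestri [10] do the same for triangle enumeration. These guarantees do not compare a schedule with the optimum for its own input.

Ballard, Druinsky, Knight and Schwartz [2] express instance-specific costs through hypergraph partitions, and [4] bounds them through entropic inequalities. Both consider one fast-memory size at a time. Papp, Anegg and Yzelman [12] show that, for general hypergraphs, partitioning without regard to a processor hierarchy can be suboptimal.

Our hard instances multiply a sparse matrix by a dense one. The link between the cost of such products and their small dense submatrices comes from Greiner and Jacob [7].

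## 3 I/O Complexity Bounds through Nested Segments

### 3.1 Preliminaries

For $T\subseteq\mathcal F$, let $T_A$, $T_B$, $T_C$ be the sets of entries of $A$, $B$, $C$ that $T$ uses. The *footprint* of $T$ is $|T_A|+|T_B|+|T_C|$. Let $N$ be the footprint of $\mathcal F$, so that $Q(M)\ge N$. A *run* is a set of consecutive flops in a schedule. We first recall the standard segment argument [8, 9].

**Fact 3.1.** *Fix $\pi$ and $M$.*

1. *If $\pi$ is cut into runs of footprint at most $M$, then $Q_\pi(M)$ is at most twice their total footprint. In particular, $Q_\pi(M)\le6F$.*
2. *At most $Q_\pi(M)/M$ cuts divide $\pi$ into runs, called segments, with $|T_A|,|T_B|,|T_C|\le2M$. Their total footprint is at most $18Q_\pi(M)$. This remains true if cuts are added, up to a total of $2Q_\pi(M)/M$.*
3. *$Q(M)=\Omega(F/\sqrt M)$, and hence $\lambda_\pi(M)=O(\sqrt M)$.*

*Proof.* For (1), load the entries of each run and store its partial sums afterwards.

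For (2), cut an optimal execution of $\pi$ after every $M$-th transfer. An input entry used in a segment is resident at its start or loaded during it. An output entry used in it has a partial sum that is stored during it or resident at its end. This gives the bounds $2M$. If $Q_\pi(M)\ge M$, then even with the added cuts there are at most $3Q_\pi(M)/M$ segments, each of footprint at most $6M$. Otherwise there are at most two, each of footprint at most $N\le Q_\pi(M)$.

For (3), the Loomis–Whitney inequality $|T|^2\le|T_A||T_B||T_C|$ bounds the size of a segment by $\sqrt{2M}$ times its footprint. ∎

The next lemma is an offline, deterministic version of the recursion of Pagh and Silvestri [10].

**Lemma 3.2.** *Suppose $|T_A|,|T_B|,|T_C|\le n$. Then $T$ has an ordering that, for every $M\ge3$, can be cut into runs of footprint at most $M$ with total footprint $O(n+n^{3/2}/\sqrt M)$.*

*Proof.* Let $a_i$ and $c_i$ count the entries of $T_A$ and $T_C$ in row $i$. The polytope
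$$0\le x_i\le1,\qquad\sum_ia_ix_i=|T_A|/2,\qquad\sum_ic_ix_i=|T_C|/2$$
is nonempty, and any vertex of it has at most two fractional coordinates. Set aside the flops in those rows. Each row has at most $|T_B|\le n$ flops. Split the remaining flops according to whether $x_i$ is $0$ or $1$. Each part uses at most half of $T_A$ and half of $T_C$.

Split both parts in the same way along $j$, and the resulting four along $k$. We have set aside at most $14n$ flops, and obtained eight sets that satisfy the hypothesis with $n/4$. Execute the flops set aside, and then the eight sets recursively.

Given $M$, let $h\ge0$ be least with $n/4^h\le M/3$. Take as runs the sets at depth $h$ and the individual flops set aside above that depth. Their total footprint is $O(\sum_{x\le h}8^xn/4^x)=O(2^hn)$, and $2^h=O(1+\sqrt{n/M})$. ∎

**Lemma 3.3.** *For every capacity $S$ there is a schedule $\pi_S$ such that, for all $M\ge3$,*
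$$Q_{\pi_S}(M)=O\!\left(Q(S)\max\{1,\sqrt{S/M}\}\right).$$

*Proof.* Cut an optimal schedule for $S$ into segments, and reorder each by Lemma 3.2 with $n=\max\{|T_A|,|T_B|,|T_C|\}$. Each $n$ is at most $2S$, and their sum is at most $18Q(S)$. ∎

### 3.2 Multilevel Bounds

Dinh et al. [4] label each flop with a segment ID and reason about the entire labeling. We give each flop one ID per level, in such a way that the ID at one level determines those at all larger capacities. As a result, flops that are kept together to benefit a small cache are also kept together in every larger one. This is costly when the small dense blocks of a matrix are scattered relative to each other.

**Definition 3.4** (Block system). A *block system of order $r$* has $2r$ disjoint finite sets of vertices, called *slots*. The vertices of $r$ slots are *rows*, and those of the other $r$ slots are *columns*. It also has a family $\mathcal B$ of *blocks*, possibly with repeats, each containing one vertex from every slot.

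In the associated product, $A[i,j]\ne0$ exactly when some block contains row $i$ and column $j$. The matrix $B$ is dense with $\kappa$ columns, where $\kappa$ is a multiple of $r$. We write $\hat F=|\mathcal B|r^2\kappa$.

The flops are covered by $\hat F/r^3$ cubes of side $r$. Assigning each flop to one cube and applying Lemma 3.2 with $n=r^2$ gives
$$Q(M)=O(\hat F/r)\qquad\text{whenever }M\ge r^2.\tag{3.1}$$

**Definition 3.5** (Scattering). For a set $V$ of vertices and an integer $t\ge1$, let
$$\operatorname{ex}_t(V)=\sum_{\omega\in\mathcal B}\max\{|\omega\cap V|-t,\,0\}.$$
The system is *$(M,t,\Delta)$-scattered* if $\operatorname{ex}_t(V)\le\Delta|V|$ whenever $|V|\le4M$.

**Theorem 3.6.** *Suppose that $M_{\ell+1}\ge2M_\ell$ for all $\ell<L$, and that a block system of order $r$ is $(M_\ell,t_\ell,\Delta)$-scattered for all $\ell\le L$, with $t_1=1$. Put $t_{L+1}=r$. Then every schedule for the associated product satisfies*
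$$\sum_{\ell=1}^Lt_{\ell+1}\,Q_\pi(M_\ell)\ \ge\ \frac{\hat F}{18\Delta}.$$

*Proof.* Fact 3.1(2) supplies a set of cuts for each capacity. Define the level-$\ell$ segments using the cuts for all of $M_\ell,\dots,M_L$. The number of these cuts is at most
$$\sum_{b\ge\ell}Q_\pi(M_b)/M_b\le2Q_\pi(M_\ell)/M_\ell.$$
So the level-$\ell$ segments have total footprint at most $18Q_\pi(M_\ell)$, and for $\ell<L$ each lies inside a level-$(\ell+1)$ segment.

A *marked flop* is a tuple $(\omega,i,j,k)$, where $(i,j,k)$ is a flop and the block $\omega$ contains $i$ and $j$. There are exactly $\hat F$ marked flops. A *level-$\ell$ piece* consists of all marked flops with the same block $\omega$, the same $k$, and the same level-$\ell$ segment $s$. Its *width* is the number of vertices that occur in it as $i$ or $j$. A piece of width $w$ has at most $w^2/4$ elements. Call a level-$\ell$ piece *critical* if
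$$2t_\ell\le w\le2t_{\ell+1}.$$

Every marked flop lies in a critical piece. Indeed, its pieces are nested, so their widths satisfy $2\le w_1\le\dots\le w_L\le2r$. Let $\ell$ be the largest level with $w_\ell\ge2t_\ell$, which exists because $t_1=1$. If $\ell<L$, then $w_\ell\le w_{\ell+1}<2t_{\ell+1}$. If $\ell=L$, then $w_\ell\le2r=2t_{L+1}$.

It remains to count the elements of the critical pieces at level $\ell$. For a segment $s$ and an index $k$, let $V_{s,k}$ consist of the rows $i$ for which $s$ uses $C[i,k]$ and the columns $j$ for which $s$ uses $B[j,k]$. Then
$$|V_{s,k}|\le4M_\ell,\qquad\sum_{s,k}|V_{s,k}|\le18Q_\pi(M_\ell).$$
A critical piece $(\omega,k,s)$ has $w/2\le t_{\ell+1}$ and $w/2\le w-t_\ell$. Its size is therefore at most
$$t_{\ell+1}(w-t_\ell)\le t_{\ell+1}\big(|\omega\cap V_{s,k}|-t_\ell\big).$$
Summing over the critical pieces at this level gives at most
$$t_{\ell+1}\sum_{s,k}\operatorname{ex}_{t_\ell}(V_{s,k})\le18\Delta\,t_{\ell+1}Q_\pi(M_\ell).$$
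Summing over $\ell$ proves the theorem. ∎

The coefficient of the traffic at level $\ell$ depends on the scattering at level $\ell+1$, which is what couples the levels. Since the inequality is linear, it also holds for the expected costs of a randomized schedule.

## 4 Sparse Trade-offs

We apply Theorem 3.6 in two settings. In the first, the hierarchy is given and the product is arbitrary. In the second, the number of flops per entry is bounded and the hierarchy is arbitrary.

### 4.1 Capacity constraints

**Theorem 4.1.** *There is an absolute constant $K$ such that the following hold for every hierarchy and all $\lambda_1,\dots,\lambda_L\ge1$.*

1. *Suppose that every pair $a<b$ satisfies $\lambda_a\ge\sqrt{M_a}$ or $\lambda_a\lambda_b\ge\sqrt{M_b/M_a}$. Then every product has a schedule with $\lambda_\pi(M_\ell)\le K\lambda_\ell$ for all $\ell$.*
2. *Suppose that some pair $a<b$ satisfies both $D\lambda_a\le\sqrt{M_a}$ and $D^2\lambda_a\lambda_b\le\sqrt{M_b/M_a}$, where $D=K\lg M_b$. Then some product with $N=O(M_b^4)$ has no schedule with both $\lambda_\pi(M_a)\le\lambda_a$ and $\lambda_\pi(M_b)\le\lambda_b$.*

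*Proof of (1).* Call level $\ell$ *active* if $\lambda_\ell<\sqrt{M_\ell}$. By Fact 3.1(3), every schedule meets the target at the other levels. We may therefore assume that an active level exists.

Let $b$ be an active level minimizing $\lambda_bQ_b$. Let $p$ be the lowest active level with $Q_p\le\lambda_bQ_b$, so that $p\le b$. We use the schedule $\pi_{M_p}$ of Lemma 3.3.

At an active level $\ell\ge p$ its cost is $O(Q_p)$, and $Q_p\le\lambda_bQ_b\le\lambda_\ell Q_\ell$.

At an active level $a<p$, the choice of $p$ gives $\lambda_bQ_b<Q_a$. Lemma 3.3 with $S=M_b$ also gives $Q_p=O(Q_b\sqrt{M_b/M_p})$. Hence the cost at level $a$ is
$$O\big(Q_p\sqrt{M_p/M_a}\big)=O\big(Q_b\sqrt{M_b/M_a}\big)=O(\lambda_a\lambda_bQ_b)=O(\lambda_aQ_a).\qquad∎$$

For the converse, we place blocks at random. The small cache then finds substantial reuse only within blocks. The large cache can find more by combining single entries of many blocks, but only if it breaks the blocks apart.

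**Lemma 4.2.** *There is an absolute constant $c>0$ with the following property. Let $M\ge3$, $M'\ge2M$ and $1\le r\le\sqrt M$ be integers. Then there is a product with $B$ dense and $N=O(M'^4)$ on which every schedule satisfies*
$$\frac{\lambda_\pi(M)}r+r\sqrt{\frac M{M'}}\;\lambda_\pi(M')\ \ge\ \frac c{\lg M'}.\tag{4.1}$$

*Proof.* Give each of the $2r$ slots $m=(4M')^2$ vertices. Draw $|\mathcal B|=\lfloor m^2/(4M)\rfloor$ blocks, choosing every vertex of every block independently and uniformly from its slot.

*Scattering.* Fix a set $V$ of $n\le4M'$ vertices. For one block $\omega$, the variable $X=|\omega\cap V|$ is a sum of independent indicators with mean $\mu=n/m\le1$. Thus $\Pr[X\ge x]\le\mu^x/x!$. For $t\in\{1,2\}$,
$$\mathbb E\,2^{\max\{X-t,0\}}\le1+\mu^{t+1}\sum_{x\ge2}\frac{2^{x-1}}{x!}\le2^{4\mu^{t+1}}.$$
We have $|\mathcal B|\mu^{t+1}\le n$ when $t=1$ and $n\le4M$, and also when $t=2$ and $n\le4M'$. Put $\Delta=4+\lg(8rm)=O(\lg M')$. In both cases, independence of the blocks and Markov's inequality give
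$$\Pr[\operatorname{ex}_t(V)>\Delta n]\le2^{(4-\Delta)n}=(8rm)^{-n}.$$
There are at most $(2rm)^n$ sets of size $n$, so the total failure probability is at most $2\sum_{n\ge1}4^{-n}<1$. Fix a system that is both $(M,1,\Delta)$-scattered and $(M',2,\Delta)$-scattered.

*Single-level costs.* Take $\kappa=r\lceil|\mathcal B|/m\rceil$, and put $E=|\mathcal B|r^2$. Since $|\mathcal B|\ge m$, each of the three matrices has at most $2E$ nonzeros. Moreover,
$$M'\le E\le m^2/4,\qquad\hat F=E\kappa\ge E^{3/2}\sqrt{|\mathcal B|}/m\ge E^{3/2}/\sqrt{8M}.$$
Thus $N=O(M'^4)$, and Lemma 3.2 gives
$$Q(M')=O\big(E^{3/2}/\sqrt{M'}\big)=O\big(\hat F\sqrt{M/M'}\big).$$
By (3.1), $Q(M)=O(\hat F/r)$.

Theorem 3.6 gives $2Q_\pi(M)+rQ_\pi(M')\ge\hat F/(18\Delta)$. Substituting $Q_\pi=\lambda_\pi Q$ and the two bounds on $Q$ yields (4.1). ∎

*Proof of Theorem 4.1(2).* Take $K>\max\{2,3/c\}$. The hypotheses imply $M_b\ge2M_a$. Apply Lemma 4.2 with $M=M_a$, $M'=M_b$ and $r=\lfloor D\lambda_a\rfloor$. A schedule meeting both targets would make the left side of (4.1) at most $2/D+1/D<c/\lg M_b$. ∎

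Using the same target at every level gives a formula for the worst-case overhead of a given machine.

**Corollary 4.3.** *For a hierarchy, let*
$$\Lambda=\max_a\min\left\{M_a^{1/2},\ (M_L/M_a)^{1/4}\right\}.$$
*Every product has a schedule with overhead $O(\Lambda)$ at all levels. On some product, every schedule has overhead $\Omega(\Lambda/\lg M_L)$ at some level. Always $\Lambda\le M_L^{1/6}$, and $\Lambda=\Theta(M_L^{1/6})$ if some capacity is $\Theta(M_L^{1/3})$.*

*Proof.* The targets $\lambda_\ell=\Lambda$ satisfy the condition of Theorem 4.1(1).

The lower bound is trivial if $\Lambda<2$. Otherwise, let $a$ attain the maximum, and apply Lemma 4.2 to $M_a$ and $M_L$ with $r=\lfloor\Lambda\rfloor$. Both coefficients on the left of (4.1) are at most $1/r$, so the two overheads sum to $\Omega(r/\lg M_L)$.

For the last statement, one term of the minimum increases with $M_a$, the other decreases, and both equal $M_L^{1/6}$ at $M_a=M_L^{1/3}$. ∎

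Without knowledge of the capacities, even the exponent in Fact 3.1(3), which holds for an arbitrary ordering of the flops, cannot be improved.

**Corollary 4.4.** *For all $\epsilon\in(0,1/2]$ and $K'>0$, there is a product on which no schedule satisfies $\lambda_\pi(M)\le K'M^{1/2-\epsilon}$ for all $M\ge3$.*

*Proof.* Apply Lemma 4.2 with $M=r^2$ and $M'=\lceil M^{2/\epsilon}\rceil$. Such a schedule would make the left side of (4.1) at most $K'(M^{-\epsilon}+M^{-1})$. For large $r$, this is less than $c/\lg M'$. ∎

### 4.2 Flops per entry

The *reuse* of a product is the largest number of flops that use a single entry of $A$, $B$ or $C$. It is at most $d$ if every column of $A$ and every row of $B$ has at most $d$ nonzeros, and every entry of $C$ is a sum of at most $d$ products. These three maxima are among the statistics used in [4].

In Section 4.1, two levels already produced the worst case. Under a bound on reuse, each additional level increases the exponent.

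**Theorem 4.5.** *Let $L\ge2$.*

1. *For every hierarchy with $L$ levels, every product of reuse at most $d$ has a schedule with overhead $O\big(L\,d^{(L-1)/(2L-1)}\big)$ at all levels.*
2. *Let $d=q^{2L-1}$ for an integer $q\ge2$. There are a hierarchy with $L$ levels and a product of reuse at most $d$, with $B$ dense and $N\le d^{2^{O(L)}}$, on which every schedule satisfies*
$$\sum_{\ell=1}^L\lambda_\pi(M_\ell)=\Omega\big(d^{(L-1)/(2L-1)}\big).$$

For fixed $L$, rounding $d^{1/(2L-1)}$ down to an integer loses only a constant factor. The worst-case overhead is therefore $\Theta(d^{(L-1)/(2L-1)})$ for all $d$, with constants depending on $L$.

In both parts we write $q=d^{1/(2L-1)}$ and $r=q^{L-1}$, so that $d=qr^2$.

*Proof of (1).* For each $\ell$, there is a partition $\mathcal P_\ell$ of $\mathcal F$ into *tiles* of footprint at most $M_\ell$, with total footprint $O(Q_\ell)$. To obtain it, take the segments of an optimal schedule for $M_\ell$. Divide each of $T_A$, $T_B$, $T_C$ into ten parts of size at most $M_\ell/3$, and group the flops of $T$ by the three parts they use.

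Let $b$ be the largest index with $Q_{b-1}>qQ_b$, or let $b=1$ if there is none. Then $Q_b\le rQ_\ell$ for every $\ell\ge b$. We execute the tiles of $\mathcal P_b$, called *outer tiles*, one after another. This gives overhead $O(r)$ at all levels $\ell\ge b$, whatever the order within each outer tile. If $b=1$, we are done.

Otherwise, let $f$ be a flop. For each of its three entries, count the flops in the outer tile of $f$ that use this entry. Let $\rho(f)$ be the least of the three counts. For $a<b$, put
$$\theta_a=\frac{d\,Q_a}{r\,Q_{b-1}}.$$
The *class* of $f$ is the least $a<b$ with $\rho(f)\ge\theta_a$, if there is one. Within each outer tile, group the flops of class $a$ by their tile in $\mathcal P_a$, and execute each group as one run. Execute the flops without a class at the end of their outer tile.

Fix a level $\ell<b$. For $a\le\ell$, each run of class $a$ has footprint at most $M_\ell$. An entry is used by flops of class $a$ in at most $d/\theta_a$ outer tiles, since each such tile contains at least $\theta_a$ of the flops that use it. The runs of class $a$ therefore have total footprint
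$$O(Q_a)\cdot d/\theta_a=O(rQ_{b-1})=O(rQ_\ell).$$

Every flop outside the classes $1,\dots,\ell$ has $\rho(f)<\theta_\ell$. Charge it to the pair formed by its outer tile and an entry attaining $\rho(f)$. There are $O(Q_b)$ such pairs, and each receives fewer than $\theta_\ell$ charges. The number of these flops is thus
$$O(\theta_\ell Q_b)=O\!\left(\frac{d\,Q_\ell}{rq}\right)=O(rQ_\ell).$$
Treating each of them as its own run, Fact 3.1(1) gives $Q_\pi(M_\ell)=O(LrQ_\ell)$. ∎

The lower bound needs a block system that can be packed efficiently at each level, but only by cutting its blocks down to a size prescribed for that level. We build it from random permutations, in the spirit of random graph lifts [1]. The following lemma is a standard first-moment estimate.

**Lemma 4.6.** *Let $g,\nu,v$ be positive integers. A set $Y$ of size $(12g\nu v)^4$ has $\nu$ permutations, all of whose cycles have length $g$, for which no nonempty set $W\subseteq Y$ with $|W|\le v$ is crowded. Here $W$ is crowded if, for every $y\in W$, at least two of the permutations have a cycle through $y$ that contains at least three points of $W$.*

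*Proof.* Form each permutation independently, by placing the points of $Y$ uniformly at random in the positions of $|Y|/g$ cycles of length $g$.

Fix $W$ of size $n\le v$, and reveal the $\nu n$ placements of its points one at a time. A placement is a *collision* if its cycle already holds a point of $W$. Given the earlier placements, this has probability at most $p=2gv/|Y|$.

A cycle with $x\ge3$ points of $W$ accounts for $x-1\ge2x/3$ collisions. So if $W$ is crowded, there are at least $z=\lceil4n/3\rceil$ collisions. Since $3\nu p=\frac12|Y|^{-3/4}$, this has probability at most
$$\binom{\nu n}zp^z\le(3\nu p)^z\le|Y|^{-n}\,2^{-4n/3}.$$
There are at most $|Y|^n$ sets of size $n$, and $\sum_{n\ge1}2^{-4n/3}<1$. ∎

*Proof of Theorem 4.5(2).* We construct a block system of order $r$. Put $g=qr$ and $\kappa=gr=d$.

*Construction.* For $2\le\ell\le L$, let $u_\ell=q^{\ell-2}$. Divide the row slots into consecutive *level-$\ell$ groups* of $u_\ell$ slots, and do the same for the column slots. Each group lies inside one group of every higher level.

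Define the capacities and sets $Y_\ell$ recursively by
$$M_1=r^2,\qquad M_\ell=3r^2g^{2L}\prod_{a<\ell}|Y_a|^2\quad(\ell\ge2),$$
where $Y_\ell$ is given by Lemma 4.6 with $\nu=2r$ and $v=4gM_\ell$. Clearly $M_{\ell+1}\ge2M_\ell$. From the permutations supplied by the lemma, give each slot its own permutation of $Y_1$, and each level-$\ell$ group its own permutation of $Y_\ell$. The blocks are indexed by
$$\mathcal B=Y_1\times\prod_{\ell=2}^L\left(Y_\ell^{\rm row}\times Y_\ell^{\rm col}\right),$$
where $Y_\ell^{\rm row}$ and $Y_\ell^{\rm col}$ are copies of $Y_\ell$.

For a row slot $\sigma$, define a permutation $\tau_\sigma$ of $\mathcal B$ coordinate by coordinate:

- on $Y_1$, apply the permutation of $\sigma$;
- on each $Y_\ell^{\rm row}$, apply the permutation of the level-$\ell$ group of $\sigma$;
- on each $Y_\ell^{\rm col}$, apply the identity.

For a column slot, exchange the roles of the two copies. Every cycle of $\tau_\sigma$ has length $g$. The vertices of slot $\sigma$ are these cycles, labeled by $\sigma$. Block $\omega$ consists of the $2r$ cycles through $\omega$.

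Every vertex lies in $g$ blocks, so each row and column of $A$ has at most $gr=d$ nonzeros. Since $\kappa=d$, the reuse is at most $d$. Also $M_2=d^{O(L)}$, $|Y_\ell|=M_\ell^4d^{O(1)}$, and $M_{\ell+1}=M_\ell|Y_\ell|^2$ for $\ell\ge2$. Hence $N\le3\hat F\le d^{2^{O(L)}}$.

*Scattering.* Fix $\ell\ge2$. We claim that $\operatorname{ex}_{u_\ell}(V)\le2|V|$ for every set $V$ of at most $4M_\ell$ rows.

Suppose that $V$ is a minimal counterexample. Let $W$ be the set of blocks with more than $u_\ell$ vertices in $V$. Then $1\le|W|\le g|V|\le4gM_\ell$. Deleting a vertex from $V$ lowers $\operatorname{ex}_{u_\ell}(V)$ by the number of blocks of $W$ that contain it. By minimality, this number is at least three. In other words, every cycle in $V$ contains at least three points of $W$.

Each $\omega\in W$ has vertices of $V$ in two different level-$\ell$ groups, because a group has only $u_\ell$ slots. Projection to $Y_\ell^{\rm row}$ maps each of these two cycles bijectively onto a cycle of the corresponding group's permutation. The projection of $W$ is therefore crowded, contrary to Lemma 4.6. This proves the claim.

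The claim also holds for sets of columns. If $V$ has rows $V'$ and columns $V''$, then
$$\operatorname{ex}_{2u_\ell}(V)\le\operatorname{ex}_{u_\ell}(V')+\operatorname{ex}_{u_\ell}(V'').$$
So the system is $(M_\ell,2u_\ell,2)$-scattered.

For level $1$, apply the same argument to $\operatorname{ex}_1$ and an arbitrary set of at most $4M_1$ vertices, projecting to $Y_1$. Each slot has its own permutation there, so the system is $(M_1,1,2)$-scattered.

*Single-level costs.* By (3.1), $Q_1=O(\hat F/r)$. Now fix $\ell\ge2$ and write $u=u_\ell$. Choose a level-$\ell$ row group $\Gamma$ and a level-$\ell$ column group $\Gamma'$. Let $R\subseteq\mathcal B$ be an orbit under the permutations $\tau_\sigma$ with $\sigma\in\Gamma\cup\Gamma'$.

For $a\ge\ell$, all slots of $\Gamma$ act on $Y_a^{\rm row}$ by the same permutation, and the slots of $\Gamma'$ fix it. This coordinate therefore takes only $g$ values on $R$. The same holds for $Y_a^{\rm col}$. Thus
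$$|R|\le g^{2L}\prod_{a<\ell}|Y_a|^2=M_\ell/(3r^2).$$

Form a tile from the flops $(i,j,k)$ such that $i$ is in a slot of $\Gamma$, $j$ is in a slot of $\Gamma'$, and some block of $R$ contains both. For each of these slots, $R$ is a union of $|R|/g$ cycles. The tile therefore uses at most $u\kappa|R|/g=ur|R|$ entries of each of $B$ and $C$, and at most $u^2|R|$ entries of $A$. Its footprint is at most $3ur|R|\le M_\ell$.

As $\Gamma$, $\Gamma'$ and $R$ vary, the tiles cover $\mathcal F$. Their total footprint is at most
$$(r/u)^2\cdot3ur|\mathcal B|=3\hat F/(gu).$$
Assigning each flop to one tile gives $Q_\ell\le6\hat F/(gu_\ell)$.

*Combining the levels.* Apply Theorem 3.6 with $\Delta=2$, $t_1=1$, and $t_\ell=2u_\ell$ for $2\le\ell\le L$. Since $t_2=2$, we have $t_2Q_1=O(\hat F/r)$. For $2\le\ell\le L$ we have $t_{\ell+1}\le2qu_\ell$, so $t_{\ell+1}Q_\ell\le12q\hat F/g=12\hat F/r$. Consequently,
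$$\frac{\hat F}{36}\le\sum_{\ell=1}^Lt_{\ell+1}Q_\ell\,\lambda_\pi(M_\ell)\le O(\hat F/r)\sum_{\ell=1}^L\lambda_\pi(M_\ell).\qquad∎$$

Letting the number of levels grow gives the cache-oblivious case.

**Corollary 4.7.** *Every product of reuse at most $d$ has a schedule with overhead $O(\sqrt d)$ at all capacities. For $d\ge8$, there is such a product on which every schedule has overhead $\Omega(\sqrt d/\lg d)$ at some capacity.*

*Proof.* At a capacity with $Q(M)>F/\sqrt d$, every schedule has overhead at most $6\sqrt d$. If there are other capacities, let $S$ be the least of them and use $\pi_S$. For $M\ge S$ its cost is $O(F/\sqrt d)$, whereas $Q(M)\ge N\ge F/d$.

For the lower bound, apply Theorem 4.5(2) with $q=2$ and the largest $L$ such that $2^{2L-1}\le d$. ∎

## 5 Discussion, Conclusion, and Future Work

Instance-specific lower bounds for different cache levels need not be attainable together, however tight each one is. To express this in terms of time, take the two-level product from Corollary 4.3 with $M_1=\Theta(M_2^{1/3})$, and charge $1/Q_\ell$ per word crossing boundary $\ell$. The exact single-level optima predict a total time of $2$. Every schedule takes $\Omega(M_2^{1/6}/\lg M_2)$. A cost model that is accurate on all products must therefore relate the segments at different levels.

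The upper bounds show what can be done with good single-level schedules. When only the capacities are constrained, optimizing for one well-chosen level and recursing below it is worst-case optimal up to logarithms. When reuse is bounded and the number of levels is fixed, two nested tilings per flop are worst-case optimal up to constants.

Several questions remain open. We have not determined the cache-oblivious overhead as a function of the problem size $N$. Corollary 4.3, applied to all capacities up to $N$, gives $O(N^{1/6})$, while the instances of Lemma 4.2 give $\Omega(N^{1/24}/\lg N)$. We do not know whether the logarithmic gaps in Corollaries 4.3 and 4.7 can be closed. Finally, our hard instances are synthetic, and it would be useful to measure how strongly the levels conflict on matrices from applications.

## References

[1] A. Amit and N. Linial. Random graph coverings I: General theory and graph connectivity. *Combinatorica* 22, 2002.

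[2] G. Ballard, A. Druinsky, N. Knight and O. Schwartz. Hypergraph partitioning for sparse matrix-matrix multiplication. *ACM Transactions on Parallel Computing* 3(3), 2016.

[3] G. Bilardi and E. Peserico. A characterization of temporal locality and its portability across memory hierarchies. *ICALP*, 2001.

[4] G. Dinh, V. Goyal, R. Kimmerer, J. Demmel and Z. Zhang. Information-theoretic communication lower bounds for sparse matrix multiplication. arXiv:2611.40250, 2026.

[5] M. Frigo, C. E. Leiserson, H. Prokop and S. Ramachandran. Cache-oblivious algorithms. *FOCS*, 1999.

[6] N. Gleinig, M. Besta and T. Hoefler. I/O-optimal cache-oblivious sparse matrix-sparse matrix multiplication. *IPDPS*, 2022.

[7] G. Greiner and R. Jacob. The I/O complexity of sparse matrix dense matrix multiplication. *LATIN*, 2010.

[8] J.-W. Hong and H. T. Kung. I/O complexity: The red-blue pebble game. *STOC*, 1981.

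[9] D. Irony, S. Toledo and A. Tiskin. Communication lower bounds for distributed-memory matrix multiplication. *Journal of Parallel and Distributed Computing* 64(9), 2004.

[10] R. Pagh and F. Silvestri. The input/output complexity of triangle enumeration. *PODS*, 2014.

[11] R. Pagh and M. Stöckel. The input/output complexity of sparse matrix multiplication. *ESA*, 2014.

[12] P. A. Papp, G. Anegg and A. N. Yzelman. Partitioning hypergraphs is hard: Models, inapproximability, and applications. *SPAA*, 2023.

[13] T. M. Smith and R. A. van de Geijn. The MOMMS family of matrix multiplication algorithms. arXiv:1904.05717, 2019.
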